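# Inertial Splitting Methods Without Prior Constants for Possibly Inconsistent Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two inertial forward-backward-forward algorithms of Cholamjiak, Hieu and Muu for the inclusion $0\in\mathcal Ax+\mathcal Bx$ in a Hilbert space, without assuming that a solution exists. Here $\mathcal A$ is maximally monotone and $\mathcal B$ is monotone. For the algorithm with linesearch, $\mathcal B$ is only continuous and a vanishing tolerance is allowed in the test. For the algorithm without linesearch, $\mathcal B$ is Lipschitz continuous. Under a parameter condition weaker than the original one, we prove a two-sided comparison with the exact proximal point method. It follows that the iterates are bounded exactly when a solution exists. Either they converge strongly to a solution or, divided by the accumulated stepsize, they converge strongly to an explicit negative multiple of the least-norm element $v$ of $\overline{\operatorname{ran}}(\mathcal A+\mathcal B)$. For Lipschitz $\mathcal B$, the computed residuals vanish in quadratic mean exactly when $v=0$. For solvable problems, the linesearch method converges weakly if $\mathcal B$ is uniformly continuous on bounded sets or $\mathcal A+\mathcal B$ is a subdifferential. An example shows that the residuals need not converge when $v\ne0$.

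**Keywords** Variational inclusion · Inertial method · Inconsistent problem · Proximal point method

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $\mathcal A:\mathcal H\to2^{\mathcal H}$ be maximally monotone and let $\mathcal B:\mathcal H\to\mathcal H$ be monotone. Tseng's forward-backward-forward method [23] is a basic tool for the problem

$$\text{find }x^*\in\mathcal H\text{ such that }0\in\mathcal Tx^*,\qquad \mathcal T=\mathcal A+\mathcal B.\tag{VI}$$

Boţ and Csetnek [5] combined it with the inertial technique of Alvarez and Attouch [1]. With constant inertial parameters, their iteration reads

$$\begin{cases}p_n=J_{\lambda_n\mathcal A}\big(x_n-\lambda_n\mathcal Bx_n+\alpha_1(x_n-x_{n-1})\big),\\ x_{n+1}=p_n+\lambda_n(\mathcal Bx_n-\mathcal Bp_n)+\alpha_2(x_n-x_{n-1}).\end{cases}\tag{1.1}$$

Cholamjiak, Hieu and Muu [9] gave two rules for $\lambda_n$ that use no Lipschitz constant. They proved weak convergence [9, Theorems 3.4 and 4.3] when $\mathcal B$ is Lipschitz continuous, the parameters satisfy their Condition B, and (VI) has a solution.

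A relaxed inertial variant is analyzed in [6]. Non-inertial linesearch methods for uniformly continuous operators appear in [8, 13, 23], and recent adaptive methods for locally Lipschitz variational inequalities in [14, 20]. The usual analysis of such methods measures the distance to a solution. Yet a user who does not know a Lipschitz constant often does not know whether the problem is solvable either.

Inconsistent problems are well understood for nonexpansive iterations [3, 16] and for the proximal point method [18]. This theory is the basis of the results for forward-backward splitting [12] and of infeasibility detection by primal-dual methods [2]. It does not apply to (1.1), whose stepsize rules test $\mathcal B$ at one pair of points and do not make the iteration nonexpansive. In fact, some of its conclusions fail for (1.1), as Sect. 6 shows. For non-inertial relative-error proximal methods, unboundedness in the absence of solutions goes back to Solodov and Svaiter [22].

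In this paper we remove the solvability assumption from the theorems of [9]. Let $v$ be the least-norm element of $\overline{\operatorname{ran}}\,\mathcal T$. Under a parameter condition implied by Condition B, we prove the following for the linesearch method with a continuous operator $\mathcal B$.

- Either $x_n$ converges strongly to a solution, or $x_N/\sum_{n<N}\lambda_n\to-v/(1-\alpha_1-\alpha_2)$ strongly.
- The iterates are bounded if and only if (VI) is solvable. In that case they converge weakly to a solution, provided that $\mathcal B$ is uniformly continuous on bounded sets, or $\mathcal T$ is a subdifferential, or $\sum\lambda_n^2=\infty$.
- The residuals obey a bound in terms of an arbitrary point of the graph of $\mathcal T$. For Lipschitz $\mathcal B$, they vanish in quadratic mean if and only if $v=0$.

For non-Lipschitz $\mathcal B$ a vanishing tolerance is added to the test so that it terminates. For Lipschitz $\mathcal B$, the results hold for both algorithms of [9] without modification. To our knowledge, the first and third statements are new even for Tseng's method.

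The main tool is a comparison in which the missing solution is replaced by a moving point, namely an exact proximal sequence. We borrow the view of Tseng's step as an inexact proximal step from [21], a standard heavy-ball change of variable (see [10]), and the transfer of convergence along almost-orbits (see [17]).

Section 2 collects known facts. Sections 3 and 4 treat the two stepsize rules. Section 5 gives applications, and Sect. 6 shows that two features of the results cannot be improved.

## 2 Preliminaries

We write $J_{\mathcal A}=(I+\mathcal A)^{-1}$, $[t]_+=\max\{t,0\}$ and $[t]_-=[-t]_+$. In this section $\mathcal A$ is maximally monotone, $\mathcal B:\mathcal H\to\mathcal H$ is monotone and continuous, and $\mathcal T=\mathcal A+\mathcal B$.

**Lemma 2.1** [4] *The operator $\mathcal T$ is maximally monotone, its graph is sequentially closed in the weak × strong topology, and $\overline{\operatorname{ran}}\,\mathcal T$ is convex. For every $x$, $J_{\lambda\mathcal A}x$ converges strongly to the projection of $x$ onto $\overline{\operatorname{dom}}\,\mathcal A$ as $\lambda\downarrow0$.*

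Thus $v$ is well defined, and

$$\|w-v\|^2\le\|w\|^2-\|v\|^2,\qquad\forall w\in\overline{\operatorname{ran}}\,\mathcal T.\tag{2.1}$$

Given steps $\tau_n>0$, a *proximal sequence* $\{y_n\}_{n\ge m}$ is one with $y_{n+1}=J_{\tau_n\mathcal T}y_n$. We put $w_n=(y_n-y_{n+1})/\tau_n\in\mathcal Ty_{n+1}$.

**Lemma 2.2** *Let $\{y_n\}_{n\ge m}$ be a proximal sequence.*

(i) *The sequence $\{\|w_n\|\}$ is nonincreasing, and $\|w_n\|\le\|w\|$ for every $w\in\mathcal Ty_m$.*

(ii) [7] *Suppose $\mathcal T^{-1}(0)\ne\emptyset$. Then $\{y_n\}$ converges weakly to a zero of $\mathcal T$ if $\sum\tau_n^2=\infty$. The same holds if $\sum\tau_n=\infty$ and $\mathcal T=\partial F$ with $F$ proper, convex and lower semicontinuous.*

(iii) [11] *If $\mathcal T=\partial F$ as in* (ii) *and $\sum\tau_n=\infty$, then $F(y_n)\to\inf F\in[-\infty,\infty)$.*

Part (i) holds because monotonicity gives $\langle w-w_n,w_n\rangle\ge0$ for all $w\in\mathcal Ty_n$.

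**Lemma 2.3** (Opial, Passty; see [15, 17]) *Let $Z\subset\mathcal H$ be nonempty, closed and convex, and suppose that $\lim\|\xi_n-z\|$ exists for all $z\in Z$. If all weak cluster points of $\{\xi_n\}$ lie in $Z$, then $\{\xi_n\}$ converges weakly to a point of $Z$. The last sentence also holds with $\{\xi_n\}$ replaced by the averages $\sum_{n<N}\lambda_n\xi_n/\sum_{n<N}\lambda_n$, where $\lambda_n>0$ and $\sum\lambda_n=\infty$.*

The next lemma is essentially Tseng's termination argument [23].

**Lemma 2.4** *Let $x\in\mathcal H$, $\mu>0$ and $P_\lambda=J_{\lambda\mathcal A}(x-\lambda\mathcal Bx)$. If $\lambda\|\mathcal Bx-\mathcal BP_\lambda\|\ge\mu\|x-P_\lambda\|$ along a sequence $\lambda\downarrow0$, then $0\in\mathcal Tx$.*

*Proof* By Lemma 2.1 and the nonexpansiveness of the resolvent, $P_\lambda$ converges strongly. Hence the left side tends to zero, and so $P_\lambda\to x$. The inequality then gives $(x-P_\lambda)/\lambda\to0$. It remains to pass to the limit in $(x-P_\lambda)/\lambda-(\mathcal Bx-\mathcal BP_\lambda)\in\mathcal TP_\lambda$. □

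## 3 The Inertial Splitting Method with Linesearch

**Assumption A**

A1. The operator $\mathcal A:\mathcal H\to2^{\mathcal H}$ is maximally monotone.

A2. The operator $\mathcal B:\mathcal H\to\mathcal H$ is monotone and continuous.

**Algorithm 3.1**

**Initialization:** Choose $x_{-1},x_0\in\mathcal H$, $\gamma>0$, $l,\mu\in(0,1)$, $\alpha_1,\alpha_2\in[0,1]$, and numbers $\eta_n\ge0$ with $\eta_n\to0$. Take every $\eta_n$ positive unless $\mathcal B$ is locally Lipschitz or $\alpha_1=0$.

**Iterative steps:** Put $d_n=x_n-x_{n-1}$ and $p_n(\lambda)=J_{\lambda\mathcal A}(x_n-\lambda\mathcal Bx_n+\alpha_1d_n)$.

1. Let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ such that
$$\lambda\|\mathcal Bx_n-\mathcal Bp_n(\lambda)\|\le\mu\|x_n-p_n(\lambda)\|+\eta_n\|d_n\|.\tag{3.1}$$
2. Set $p_n=p_n(\lambda_n)$ and compute $x_{n+1}$ by (1.1).

For $\eta_n\equiv0$ this is Algorithm 3.1 of [9]. (The word "smallest" in its statement should read "largest", as the proof of [9, Remark 3.2] shows.) A memory term in the test is used for a similar purpose in [13].

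**Remark 3.2** The linesearch terminates. Indeed, $p_n(\lambda)$ has a strong limit $\hat p$ as $\lambda\downarrow0$, so the left side of (3.1) tends to zero. This settles the cases $\eta_n\|d_n\|>0$ and $\hat p\ne x_n$. If $\hat p=x_n$ and $\mathcal B$ is locally Lipschitz, then (3.1) holds for small $\lambda$. In the remaining case $\alpha_1d_n=0$. If every trial failed, Lemma 2.4 would give $0\in\mathcal Tx_n$. But then $p_n(\lambda)=x_n$ and (3.1) holds.

If $\mathcal B$ is $L$-Lipschitz, every $\lambda\le\mu/L$ passes the test, so $\min\{\gamma,\mu l/L\}\le\lambda_n\le\gamma$.

Set $\bar\alpha=\alpha_1+\alpha_2$ and $S=\sqrt{(\alpha_1+2\alpha_2)^2+\mu^2\alpha_1^2}$. We impose the following condition.

**Condition C**
$$\Theta:=1-\mu^2-\bar\alpha(1+\mu^2-2\alpha_2)-2S>0.$$

Condition B of [9] requires $\alpha_2<1/\sqrt2$ and
$$(1-\bar\alpha-2\mu^2)(1-2\alpha_2^2)>4(1+\mu)^2(\bar\alpha+\alpha_2^2).$$
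It gives $1-2\mu^2-5\bar\alpha>0$. Since $S\le2\bar\alpha$, it implies Condition C.

As $S\ge\bar\alpha+\alpha_2$, Condition C yields $2(1-\bar\alpha)(1-\alpha_2)>1+\bar\alpha$. Consequently
$$\bar\alpha<\tfrac13,\qquad S<1-\mu^2.\tag{3.2}$$

Assumption A and Condition C are in force throughout this section. The letter $C$ denotes positive constants that depend only on $\alpha_1,\alpha_2,\mu$. We use the notation
$$u_n=x_n-p_n,\qquad e_n=\lambda_n(\mathcal Bx_n-\mathcal Bp_n),\qquad b_n=\|d_n\|^2+\|d_{n+1}\|^2,$$
$$\omega=\frac{\bar\alpha}{1-\bar\alpha}<\frac12,\qquad z_n=x_n+\omega d_n,\qquad\tau_n=\frac{\lambda_n}{1-\bar\alpha},\qquad r_n=\frac{\bar\alpha d_n-d_{n+1}}{\lambda_n}.$$
By (1.1), $d_{n+1}=e_n-u_n+\alpha_2d_n$ and $u_n+\alpha_1d_n-e_n\in\lambda_n\mathcal Tp_n$. Hence
$$r_n\in\mathcal Tp_n,\qquad z_{n+1}=z_n-\tau_nr_n,\qquad\lambda_n^2\|r_n\|^2\le2b_n.\tag{3.3}$$
So $r_n$ is a computable residual at $p_n$. The next three results use the stepsize rule only through its consequence
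$$\|e_n\|\le\mu\|u_n\|+\eta_n(\|u_n\|+\|d_n\|),\qquad\eta_n\to0.\tag{3.4}$$

**Lemma 3.3** *Let $\Delta_n=\|z_{n+1}-p_n\|^2-\|z_n-p_n\|^2$. There are $c>0$ and $\nu\ge0$, depending only on $\alpha_1,\alpha_2,\mu$, such that*
$$\Delta_n\le\nu\|d_n\|^2-(\nu+c)\|d_{n+1}\|^2+3\big[\|e_n\|^2-\mu^2\|u_n\|^2\big]_+.$$

*Proof* Write $u=u_n$, $e=e_n$, $d=d_n$ and $D=d_{n+1}$. Since $z_n-p_n=u+\omega d$ and $z_{n+1}-p_n=u+(1+\omega)D$,
$$\Delta_n=2(1+\omega)Q+(\omega^2-1)\|D\|^2-\omega^2\|d\|^2,\qquad Q=\langle u,D-\bar\alpha d\rangle+\|D\|^2.\tag{3.5}$$
Put
$$h=e-u=D-\alpha_2d,\qquad g=e+\mu^2u,\qquad X=\mu^2\|u\|^2-\|e\|^2,\qquad Y=\langle e,u\rangle.$$
The monotonicity of $\mathcal B$ gives $Y\ge0$. Expanding,
$$\langle g,h\rangle=-X-(1-\mu^2)Y,\qquad\|g\|^2=\mu^2\|h\|^2-(1-\mu^2)X+4\mu^2Y.$$
Let $K=\alpha_1+(2-S)\alpha_2\ge\alpha_1$ and $W=K^2+\mu^2\alpha_1^2$. From $(1+\mu^2)u=g-h$ and $D=h+\alpha_2d$ we get
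$$(1+\mu^2)Q-\big(\mu^2+\tfrac S2\big)\|D\|^2=\langle g,h\rangle+\langle Kh-\alpha_1g,d\rangle-\tfrac S2\|h\|^2+\big(1-\tfrac S2\big)\alpha_2^2\|d\|^2.\tag{3.6}$$
Moreover, since $\alpha_1\le K$,
$$\begin{aligned}\|Kh-\alpha_1g\|^2&=W\|h\|^2+\big(2\alpha_1K-(1-\mu^2)\alpha_1^2\big)X+\big(2(1-\mu^2)\alpha_1K+4\mu^2\alpha_1^2\big)Y\\&\le W\big(\|h\|^2+2[X]_++2Y\big).\end{aligned}$$
If $\bar\alpha>0$, then $S,W>0$, and Young's inequality gives
$$\langle Kh-\alpha_1g,d\rangle\le\tfrac S2\|h\|^2+S([X]_++Y)+\tfrac W{2S}\|d\|^2.$$
We have $W=S^2-2S\alpha_2(\alpha_1+2\alpha_2)+S^2\alpha_2^2$, so
$$\tfrac W{2S}+\big(1-\tfrac S2\big)\alpha_2^2=\tfrac S2-\bar\alpha\alpha_2.$$
Inserting these relations in (3.6) and using $S<1-\mu^2$, we obtain
$$(1+\mu^2)Q\le\big(\mu^2+\tfrac S2\big)\|D\|^2+\big(\tfrac S2-\bar\alpha\alpha_2\big)\|d\|^2+[X]_-.$$
If $\bar\alpha=0$, this inequality follows directly from (3.6). Together with (3.5) and $2(1+\omega)<3$, it proves the lemma with
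$$\nu=\frac{(1+\omega)(S-2\bar\alpha\alpha_2)}{1+\mu^2}-\omega^2,\qquad c=\frac{\Theta}{(1-\bar\alpha)(1+\mu^2)}.$$
Finally, $S-2\bar\alpha\alpha_2\ge\bar\alpha$ gives $\nu\ge\omega/2-\omega^2\ge0$. □

**Lemma 3.4** *Put $V_n=(\nu+c/2)\|d_n\|^2$ and $\theta=c/4$. There is an index $n_0$, equal to $0$ when $\eta_n\equiv0$, such that for all $n\ge n_0$,*
$$\Delta_n\le V_n-V_{n+1}-\theta b_n,\qquad\|u_n\|^2+\|z_n-p_n\|^2\le Cb_n.\tag{3.7}$$
*For these $n$ and every $(y,w)\in\operatorname{Graph}(\mathcal T)$,*
$$\|z_{n+1}-y\|^2+V_{n+1}+\theta b_n+2\tau_n\langle w,p_n-y\rangle\le\|z_n-y\|^2+V_n.\tag{3.8}$$

*Proof* Suppose $\eta_n\le(1-\mu)/2$. Then $u_n=e_n-d_{n+1}+\alpha_2d_n$ and (3.4) give
$$\tfrac{1-\mu}2\|u_n\|\le\|d_n\|+\|d_{n+1}\|.$$
This proves the second inequality in (3.7). It also gives $[\|e_n\|^2-\mu^2\|u_n\|^2]_+\le C\eta_nb_n$. By Lemma 3.3,
$$\Delta_n\le V_n-V_{n+1}-(c/2-3C\eta_n)b_n,$$
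and the first inequality follows once $\eta_n$ is small.

For (3.8), use the identity
$$\|z_{n+1}-y\|^2=\|z_n-y\|^2+\Delta_n-2\tau_n\langle r_n,p_n-y\rangle$$
and the inequality $\langle r_n-w,p_n-y\rangle\ge0$. □

Inequality (3.8) suffices when one can take $w=0$. When $w\ne0$, the term $\langle w,p_n-y\rangle$ grows with the iterates. We avoid this loss by letting the reference point move.

**Theorem 3.5** *Let $n_0\le m<N$, let $\{y_n\}_{n\ge m}$ be any proximal sequence with steps $\tau_n$, and put $q_n=y_{n+1}-y_n$. Then*
$$\|x_N-y_N\|^2+\sum_{n=m}^{N-1}b_n\le C\Big(\|x_m-y_m\|^2+\|d_m\|^2+\sum_{n=m}^{N-1}\|q_n\|^2\Big),\tag{3.9}$$
$$\|x_N-y_N\|^2+\sum_{n=m}^{N-1}\|q_n\|^2\le C\Big(\|x_m-y_m\|^2+\sum_{n=m}^{N-1}b_n\Big).\tag{3.10}$$
*In particular, if $\eta_n\equiv0$ and $x_{-1}=x_0=y_0$, then for every $N\ge1$,*
$$C^{-1}\sum_{n<N}\|y_{n+1}-y_n\|^2\le\sum_{n<N}\|x_{n+1}-x_n\|^2\le C\sum_{n<N}\|y_{n+1}-y_n\|^2.$$

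*Proof* Put $a_n=z_n-y_n$ and $\pi_n=p_n-y_{n+1}$. Since $a_n-a_{n+1}=\tau_n(r_n-w_n)$, monotonicity gives $\langle a_n-a_{n+1},\pi_n\rangle\ge0$. Therefore
$$\begin{aligned}\|a_{n+1}\|^2-\|a_n\|^2&\le\|a_{n+1}-\pi_n\|^2-\|a_n-\pi_n\|^2\\&=\|z_{n+1}-p_n\|^2-\|z_n-p_n+q_n\|^2\\&=\Delta_n-2\langle z_n-p_n,q_n\rangle-\|q_n\|^2.\end{aligned}$$
With $E_n=\|a_n\|^2+V_n$, the inequalities (3.7) yield
$$E_{n+1}\le E_n-\theta b_n+C\sqrt{b_n}\,\|q_n\|-\|q_n\|^2.$$
Applying Young's inequality in two ways, we get
$$E_{n+1}+\tfrac\theta2b_n\le E_n+C\|q_n\|^2,\qquad E_{n+1}+\tfrac12\|q_n\|^2\le E_n+Cb_n.$$
Sum each inequality from $m$ to $N-1$. Since $\|x_m-z_m\|^2\le\|d_m\|^2\le b_m$ and $\|x_N-z_N\|^2\le b_{N-1}$, we obtain (3.9) and (3.10).

If $d_0=0$, then $\sum_{n<N}b_n$ lies between $\sum_{n<N}\|d_{n+1}\|^2$ and twice this sum. This gives the last assertion. □

Let $(y,w)\in\operatorname{Graph}(\mathcal T)$ and start the proximal sequence at $y_m=y$. Lemma 2.2(i) gives $\|q_n\|\le\tau_n\|w\|$, so (3.9) implies
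$$\|x_N-y_N\|^2+\sum_{n=m}^{N-1}b_n\le C\Big(\|x_m-y\|^2+\|d_m\|^2+\|w\|^2\sum_{n=m}^{N-1}\lambda_n^2\Big).\tag{3.11}$$

For the main theorem, set $\Lambda_N=\sum_{n<N}\lambda_n$ and $\bar p_N=\Lambda_N^{-1}\sum_{n<N}\lambda_np_n$.

**Theorem 3.6** *Under Assumption* A *and Condition* C*, Algorithm 3.1 has the following properties.*

(i) *If $\{\Lambda_N\}$ is bounded, then $\{x_n\}$ converges strongly to a solution of* (VI).

(ii) *If $\Lambda_N\to\infty$, then*
$$\frac{x_N}{\Lambda_N}\to-\frac v{1-\bar\alpha}\quad\text{strongly}.$$
*The error is $O(\Lambda_N^{-1/2})$ when $v\in\operatorname{ran}\mathcal T$.*

(iii) *Suppose that* (VI) *has a solution. Then $\{x_n\}$ is bounded and $\sum\|d_n\|^2<\infty$. If $\Lambda_N\to\infty$, then $\{\bar p_N\}$ converges weakly to a solution. The sequence $\{x_n\}$ itself converges weakly to a solution in each of the following cases:*

- (a) *$\mathcal B$ is uniformly continuous on bounded sets, which is automatic if $\dim\mathcal H<\infty$;*
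- (b) *$\mathcal T$ is the subdifferential of a proper, convex, lower semicontinuous function;*
- (c) *$\sum\lambda_n^2=\infty$.*

(iv) *If* (VI) *has no solution, then $\Lambda_N\to\infty$, $\|\bar p_N\|\to\infty$, and $\{x_n\}$ is unbounded.*

(v) *For every $(y,w)\in\operatorname{Graph}(\mathcal T)$ and $N>n_0$,*
$$\sum_{n=n_0}^{N-1}\lambda_n^2\|r_n\|^2\le C\Big(\|x_{n_0}-y\|^2+\|d_{n_0}\|^2+\|w\|^2\sum_{n=n_0}^{N-1}\lambda_n^2\Big).$$
*If $\sum\lambda_n^2=\infty$, then $\|v\|\le\liminf\|r_n\|\le C\|v\|$.*

*Proof* For $m\ge n_0$, let $\{y_n^m\}_{n\ge m}$ be the proximal sequence with $y_m^m=x_m$. We begin with a transfer principle.

*Claim. Suppose that $\sum b_n<\infty$ and that each $\{y_n^m\}_n$ converges strongly (respectively, weakly) to a point $\xi_m$. Then $\{\xi_m\}$ has a strong limit $\xi$, and $x_n\to\xi$ strongly (respectively, weakly).*

By (3.10), $\varepsilon_m:=\sup_{n\ge m}\|x_n-y_n^m\|\to0$. Weak lower semicontinuity of the norm gives $\|\xi_m-\xi_j\|\le\varepsilon_m+\varepsilon_j$, so $\xi$ exists. The claim follows from
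$$x_n-\xi=(x_n-y_n^m)+(y_n^m-\xi_m)+(\xi_m-\xi).$$

(i) Here $\sum\lambda_n^2<\infty$, so (3.11), applied to any point of the graph, gives $\sum b_n<\infty$. By Lemma 2.2(i) and $\sum\tau_n<\infty$, each $\{y_n^m\}_n$ has finite length. The claim shows that $x_n\to\xi$ strongly for some $\xi$.

Fix $\lambda=\gamma l^j$. Since $\lambda_n\to0$, this trial step is rejected for all large $n$. Letting $n\to\infty$ in the failed test, we get
$$\lambda\|\mathcal B\xi-\mathcal BP_\lambda\|\ge\mu\|\xi-P_\lambda\|,\qquad P_\lambda=J_{\lambda\mathcal A}(\xi-\lambda\mathcal B\xi).$$
As $j$ is arbitrary, Lemma 2.4 gives $0\in\mathcal T\xi$.

(ii) By (3.3) and the convexity of $\overline{\operatorname{ran}}\,\mathcal T$,
$$\bar r_N:=\frac1{\Lambda_N}\sum_{n<N}\lambda_nr_n=\frac{(1-\bar\alpha)(z_0-z_N)}{\Lambda_N}\in\overline{\operatorname{ran}}\,\mathcal T.$$
Fix $(y,w)\in\operatorname{Graph}(\mathcal T)$ and use (3.11) with $m=n_0$. Since the stepsizes are bounded, $\|x_N-y_N\|+\|d_N\|=O(\Lambda_N^{1/2})$. Also $\|y_N-y\|\le\|w\|\Lambda_N/(1-\bar\alpha)$. Hence $\limsup\|\bar r_N\|\le\|w\|$.

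Taking the infimum over $w$ gives $\limsup\|\bar r_N\|\le\|v\|$, and (2.1) yields $\bar r_N\to v$. Since $\|x_N-z_N\|=O(\Lambda_N^{1/2})$, the first assertion follows.

If $v\in\mathcal Ty$, take $w=v$. Then $\|w_n\|\le\|v\|$, so $w_n=v$ for all $n$ by (2.1). Thus (3.11) gives
$$\Big\|x_N-y+\frac{\Lambda_N-\Lambda_{n_0}}{1-\bar\alpha}\,v\Big\|^2\le C\Big(\|x_{n_0}-y\|^2+\|d_{n_0}\|^2+\|v\|^2\sum_{n=n_0}^{N-1}\lambda_n^2\Big),\tag{3.12}$$
which proves the rate.

Before proving (iii) and (iv), we record a consequence of (3.8). If $\Lambda_N\to\infty$, summation gives $\limsup\langle w,\bar p_N-y\rangle\le0$ for all $(y,w)\in\operatorname{Graph}(\mathcal T)$. By maximality,
$$\text{if }\Lambda_N\to\infty,\text{ every weak cluster point of }\{\bar p_N\}\text{ solves (VI)}.\tag{3.13}$$

(iii) Apply (3.8) with $(y,w)=(x^*,0)$, where $x^*$ is any solution. It shows that $\sum b_n<\infty$ and that $\|z_n-x^*\|^2+V_n$ converges. By (3.7), the sequences $\|x_n-x^*\|$ and $\|p_n-x^*\|$ converge too. The assertion about $\bar p_N$ follows from (3.13) and Lemma 2.3.

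By (i), we may now assume that $\Lambda_N\to\infty$. Cases (b) and (c) follow from Lemma 2.2(ii), the claim, and the closedness of the solution set.

In case (a), let $x_{n_k}\rightharpoonup\xi$. By Lemma 2.3 it suffices to show that $0\in\mathcal T\xi$. If $\lambda_{n_k}$ is bounded away from zero along a subsequence, then $r_{n_k}\to0$ and $p_{n_k}\rightharpoonup\xi$ along it, and Lemma 2.1 applies.

Otherwise $\lambda_{n_k}\to0$. For large $k$, let $\sigma_k$ be the smallest number $\gamma l^j$ that exceeds $\max\{\lambda_{n_k},\|d_{n_k}\|^{1/2}\}$. Then $\sigma_k\to0$, $d_{n_k}/\sigma_k\to0$, and $\sigma_k$ was rejected at iteration $n_k$. With $p_k'=p_{n_k}(\sigma_k)$, we therefore have
$$\mu\|x_{n_k}-p_k'\|<\sigma_k\|\mathcal Bx_{n_k}-\mathcal Bp_k'\|.$$
In case (a), $\mathcal B$ is bounded on bounded sets. The sequence $\{p_k'\}$ is bounded, because $x^*=J_{\sigma_k\mathcal A}(x^*-\sigma_k\mathcal Bx^*)$ and resolvents are nonexpansive. The last inequality thus gives $x_{n_k}-p_k'\to0$. Uniform continuity gives $\mathcal Bx_{n_k}-\mathcal Bp_k'\to0$, and the same inequality then gives $(x_{n_k}-p_k')/\sigma_k\to0$. Hence
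$$\mathcal Tp_k'\ni\frac{x_{n_k}-p_k'+\alpha_1d_{n_k}}{\sigma_k}-(\mathcal Bx_{n_k}-\mathcal Bp_k')\to0,$$
while $p_k'\rightharpoonup\xi$. By Lemma 2.1, $0\in\mathcal T\xi$.

(iv) By (i), $\Lambda_N\to\infty$. By (3.13), $\{\bar p_N\}$ has no bounded subsequence. If $\{x_n\}$ were bounded, then (3.7) would make $\{p_n\}$ bounded, and hence also $\{\bar p_N\}$.

(v) The estimate follows from (3.3) and (3.11). If $\sum\lambda_n^2=\infty$, it gives $\liminf\|r_n\|\le C\|w\|$ for all $w\in\operatorname{ran}\mathcal T$. Finally, $\|r_n\|\ge\|v\|$ because $r_n\in\operatorname{ran}\mathcal T$. □

**Corollary 3.7** *Suppose in addition that $\mathcal B$ is Lipschitz continuous. Then exactly one of the following cases occurs.*

1. (VI) *has a solution, and $\{x_n\}$ converges weakly to a solution.*
2. (VI) *has no solution and $v=0$. Then $\|x_n\|=o(n)$ and $\frac1N\sum_{n<N}\|r_n\|^2\to0$. Along a set of indices of density one, $r_n\to0$ and $\|x_n\|\to\infty$.*
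3. *$v\ne0$. Then $\|r_n\|\ge\|v\|$ for all $n$, and $-(1-\bar\alpha)x_N/\Lambda_N\to v$ strongly.*

*Proof* The stepsizes lie in a compact subset of $(0,\infty)$. Thus cases 1 and 3, and the estimate $\|x_n\|=o(n)$ in case 2, follow from Theorem 3.6.

In case 2, (3.11) with arbitrarily small $\|w\|$ gives $\frac1N\sum_{n<N}b_n\to0$. By (3.3), the mean of $\|r_n\|^2$ tends to zero. Also $b_n\to0$ along a set of density one, and on this set $r_n\to0$ and $x_n-p_n\to0$. A bounded subsequence of $\{x_n\}$ with indices in this set would produce a solution by Lemma 2.1. □

**Remark 3.8** Case 1 contains [9, Theorem 3.4]. In case 3, the limit is a certificate of inconsistency, since $\langle w,v\rangle\ge\|v\|^2>0$ for all $w\in\operatorname{ran}\mathcal T$. In case 2, the method produces approximate solutions of any accuracy, although we do not claim that $r_n\to0$ along the whole sequence.

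Part (v) is also informative for solvable problems. It bounds the residual through a nearby approximate solution, however far away the exact solutions are.

## 4 The Inertial Splitting Method with the Simpler Stepsize Rule

We now consider the second algorithm of [9], with the convention $a/0=+\infty$ for $a\ge0$.

**Algorithm 4.1**

**Initialization:** Choose $x_{-1},x_0\in\mathcal H$, $\lambda_0>0$, $\mu\in(0,1)$, $\alpha_1,\alpha_2\in[0,1]$, and a summable sequence $\kappa_n\ge0$.

**Iterative steps:** Compute $p_n$ and $x_{n+1}$ by (1.1), and set
$$\lambda_{n+1}=\min\Big\{\lambda_n+\kappa_n,\ \frac{\mu\|x_n-p_n\|}{\|\mathcal Bx_n-\mathcal Bp_n\|}\Big\}.$$

**Theorem 4.2** *Suppose that Assumption* A *and Condition* C *hold and that $\mathcal B$ is Lipschitz continuous. Then $\lambda_n\to\lambda>0$. With $\eta_n=\mu[\lambda_n/\lambda_{n+1}-1]_+$, the conclusions of Theorems 3.5 and 3.6 and of Corollary 3.7 hold for Algorithm 4.1. In particular, whether or not* (VI) *is solvable,*
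$$\frac{x_n}n\to-\frac{\lambda v}{1-\bar\alpha}\quad\text{strongly}.$$

*Proof* Let $L$ be a Lipschitz constant of $\mathcal B$. By induction, $\lambda_n\ge\min\{\lambda_0,\mu/L\}$. The sequence $\lambda_n-\sum_{j<n}\kappa_j$ is nonincreasing and bounded below, so $\lambda_n\to\lambda>0$.

The rule gives $\|e_n\|\le\mu(\lambda_n/\lambda_{n+1})\|u_n\|$, which implies (3.4). Hence Lemmas 3.3 and 3.4 and Theorem 3.5 apply.

Apart from the boundedness of the stepsizes, the proof of Theorem 3.6 uses the linesearch only when a subsequence of $\{\lambda_n\}$ tends to zero. That does not happen here. The proof of Corollary 3.7 is unchanged, and $\Lambda_N/N\to\lambda$ gives the last assertion. □

## 5 Applications

### 5.1 Minimization of a Sum of Two Functions

Let $F=f+g$, where $f:\mathcal H\to\mathbb R$ is convex with a continuous gradient and $g$ is proper, convex and lower semicontinuous. Take $\mathcal A=\partial g$ and $\mathcal B=\nabla f$, so that $\mathcal T=\partial F$. Theorem 5.2 of [9] requires both a minimizer and a Lipschitz gradient. Each requirement can be dropped if the other is kept.

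**Theorem 5.1** *Suppose that Condition* C *holds.*

(i) *If $F$ has a minimizer, then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a minimizer.*

(ii) *If $\nabla f$ is Lipschitz continuous, then Algorithms 3.1 and 4.1 both satisfy $F(p_n)\to\inf F$, even if the infimum is not attained or equals $-\infty$.*

*Proof* Part (i) is case (b) of Theorem 3.6(iii).

For (ii), the stepsizes lie in a compact subset of $(0,\infty)$. Let $C'$ denote constants independent of $j$ and $N$. We first use an iterate as the reference point, a device familiar from last-iterate analysis [19]. For $n_0\le j\le N$, apply (3.11) on $[j,N+1]$ with $(y,w)=(p_j,r_j)$. By (3.3) and (3.7),
$$b_N\le C'(N-j+1)\,b_j.$$
Dividing by $N-j+1$ and summing over $j$, we find
$$b_N\le\frac{C'}{\log(N-n_0+2)}\sum_{j=n_0}^Nb_j.\tag{5.1}$$

Let $\{y_n\}_{n\ge n_0}$ be the proximal sequence starting at $p_{n_0}$, and put $G_N=F(y_{n_0})-F(y_{N+1})$. Since $F(y_n)-F(y_{n+1})\ge\|q_n\|^2/\tau_n$, we have $\sum_{n=n_0}^N\|q_n\|^2\le C'G_N$. Inequalities (3.7) and (3.9) now give
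$$\|p_N-y_{N+1}\|^2+\sum_{j=n_0}^Nb_j\le C'(1+G_N).$$
By (5.1) and (3.3), $\|r_N\|^2=o(1)(1+G_N)$. As $r_N\in\partial F(p_N)$,
$$F(p_N)\le F(y_{N+1})+\|r_N\|\,\|p_N-y_{N+1}\|\le F(y_{n_0})-G_N+o(1)(1+G_N).$$
By Lemma 2.2(iii), $G_N\to F(y_{n_0})-\inf F$. Whether this limit is finite or infinite, we obtain $\limsup F(p_N)\le\inf F$. □

### 5.2 Split Feasibility Problem

Let $\Omega_1\subset\mathcal H_1$ and $\Omega_2\subset\mathcal H_2$ be nonempty closed convex subsets of Hilbert spaces, and let $\mathcal L:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Take $\mathcal A=N_{\Omega_1}$ and $\mathcal B=\mathcal L^*(I-P_{\Omega_2})\mathcal L$. Theorem 5.1(ii), with $f=\frac12\operatorname{dist}^2(\mathcal L\,\cdot,\Omega_2)$ and $g$ the indicator function of $\Omega_1$, gives the following result.

**Corollary 5.2** *Under Condition* C*, both algorithms generate points $p_n\in\Omega_1$ with*
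$$\operatorname{dist}(\mathcal Lp_n,\Omega_2)\to\inf_{x\in\Omega_1}\operatorname{dist}(\mathcal Lx,\Omega_2),$$
*whether or not the split feasibility problem is consistent.*

## 6 Illustrations of Sharpness

For the proximal point method with a constant step, the residuals converge to $v$. If $v$ is attained, the iterates also stay within a bounded distance of a uniform motion. The following example shows how (1.1) differs in both respects. It works for all parameters satisfying Condition C.

Let $\mathcal H=\mathbb R\times\mathbb C$, viewed as $\mathbb R^3$, and take $\gamma=\lambda_0=1$ and $\eta_n=\kappa_n=0$. For $s\in\{0,\frac14\}$ and small $\varepsilon>0$, put
$$\rho=e^{i\varepsilon+s\varepsilon^2},\qquad\delta=1-\rho^{-1},\qquad U=\frac{(\rho-\alpha_2)\delta}{2i-1},\qquad M=(\bar\alpha-\rho)\delta.$$
Taylor expansion gives
$$\operatorname{Re}M=\Big(\tfrac12-s+\bar\alpha\big(\tfrac12+s\big)\Big)\varepsilon^2+O(\varepsilon^3),\qquad\operatorname{Re}(M\overline U)=\tfrac15(1-\bar\alpha)(1-\alpha_2)\varepsilon^2+O(\varepsilon^3).$$
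Hence $\operatorname{Re}\big(M\,\overline{(1-U)}\big)\ge\varepsilon^2/20+O(\varepsilon^3)>0$. Also $2|U|\le\varepsilon$ for small $\varepsilon$. The operators
$$\mathcal A(t,\zeta)=\Big(0,\Big(\frac M{1-U}-2i\Big)\zeta\Big),\qquad\mathcal B(t,\zeta)=(1,2i\zeta)$$
are therefore maximally monotone. Moreover, $\mathcal B$ is $2$-Lipschitz and $v=(1,0)=\mathcal T(0,0)$.

Substitution shows that
$$x_n=\Big(-\frac n{1-\bar\alpha},\ \rho^n\Big),\qquad n\ge-1,$$
satisfies (1.1) with $\lambda_n=1$, and that
$$u_n=\Big(1+\frac{\alpha_1}{1-\bar\alpha},\ U\rho^n\Big),\qquad e_n=(0,2iU\rho^n),\qquad r_n=(1,M\rho^n).$$
Thus $\|u_n\|\ge1$ and $\|e_n\|\le\varepsilon|\rho|^n$. Both algorithms keep $\lambda_n=1$, and so generate this sequence, as long as $\varepsilon|\rho|^n\le\mu$.

**The residuals need not converge.** Take $s=0$ and a small $\varepsilon\le\mu$. The sequence is then generated for all $n$. Neither $r_n$ nor $x_{n+1}-x_n$ converges, and $\|r_n\|^2=1+|M|^2>\|v\|^2$ for all $n$. So the normalized iterates in Theorem 3.6(ii) cannot be replaced by differences, and the bound $\liminf\|r_n\|\le C\|v\|$ fails with $C=1$.

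**The exponent in (3.12) is optimal.** Take $s=\frac14$. The sequence is generated up to the index $N=\lfloor4\varepsilon^{-2}\log(\mu/\varepsilon)\rfloor$. As $\varepsilon\to0$,
$$\Big\|x_N+\frac{Nv}{1-\bar\alpha}\Big\|^2=|\rho|^{2N}\sim\frac{\mu^2}{\varepsilon^2}\sim\frac{\mu^2N}{2\log N}.$$
Meanwhile $n_0=0$, $\|x_0\|=\|v\|=1$ and $\|d_0\|\le2$. Hence, in the uniform estimate (3.12), the factor $\sum_{n<N}\lambda_n^2=N$ cannot be replaced by $N^\beta$ for any $\beta<1$.
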